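# Doubly exponential lower bounds for finding optimal subgraphs to represent spatial correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial correlation in areal data can be estimated by deleting edges from a border-sharing graph so as to maximise a non-linear score. Enright, Lee, Meeks, Pettersson and Sylvester solved this problem exactly in time $O(2^{2\Delta(\mathrm{tw}+1)}n^{2\Delta+1})$ on $n$-vertex graphs of maximum degree $\Delta$ and treewidth $\mathrm{tw}$. We determine the price of removing $\Delta$ from the exponent of $n$. Assuming the Exponential Time Hypothesis, no exact algorithm runs in time $2^{2^{o(\Delta)}}$ times a polynomial, even on planar graphs of pathwidth two. This is tight: on graphs of pathwidth $\mathrm{pw}$, all optimal subgraphs can be enumerated with polynomial delay after a precalculation taking time $2^{2^{O(\Delta\cdot\mathrm{pw})}}$ times a polynomial. For treewidth, no dependence on the parameters is enough unless FPT = W[1], since the problem is W[1]-hard on trees when parameterised by $\Delta$.

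## 1 Introduction

Statistical models for data on geographical regions usually describe correlation by a graph, in which regions are adjacent if they share a border. Neighbouring regions need not behave alike, so Lee, Meeks and Pettersson [14] proposed choosing a spanning subgraph that maximises a score derived from the data. The resulting problem is Correlation Subgraph Optimisation (CSO).

Enright, Lee, Meeks, Pettersson and Sylvester [8] proved that CSO is NP-hard on planar graphs. They also gave an algorithm with running time

$$O\big(2^{2\Delta(\mathrm{tw}+1)}\,n^{2\Delta+1}\big). \tag{1}$$

The first factor is the usual cost of dynamic programming over a tree decomposition. The second arises because the algorithm tracks every possible value of one term of the score. One might hope that this bookkeeping can be avoided, leaving a fixed polynomial and a single exponential in the parameters. We show that, under standard hypotheses, it cannot.

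### 1.1 Our contribution

Write $|I|$ for the length of the input. Assuming the Exponential Time Hypothesis (ETH), we prove that CSO cannot be solved in time $2^{2^{o(\Delta)}}|I|^{O(1)}$ on planar graphs of pathwidth two. Under the same hypothesis, for every $c$ there is a fixed maximum degree at which it cannot be solved in time $2^{2^{o(\mathrm{pw})}}|I|^c$. Thus making the exponent of $n$ in (1) independent of $\Delta$ forces a second exponential in both parameters.

We match this with an algorithm running in time $2^{2^{O(\Delta\cdot\mathrm{pw})}}|I|^{O(1)}$. It also shows that pathwidth two is the first hard case. The algorithm cannot be extended to treewidth unless FPT = W[1], as we prove that CSO is W[1]-hard on trees with parameter $\Delta$.

Both phenomena are rare. Foucaud et al. [10] gave the first doubly exponential lower bounds in treewidth for problems in NP, using Sperner families, and Belmonte et al. [1] separated treewidth from pathwidth for Grundy colouring. Our mechanism is different: distant parts of the graph communicate through the curvature of the score.

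We draw on parametric optimisation, whose connection with non-linear objectives in two sums is classical (see Eppstein [9]). The recursion in Section 4 adapts the constructions of Carstensen [5] and Mulmuley and Shah [16]; see also Gajjar and Radhakrishnan [11]. The published upper bounds that we know for parametric shortest paths [3, 11, 12] have exponents that grow with the width, so Section 6 proves the bound that our algorithm needs.

### 1.2 Paper outline

Section 2 defines the problem and explains the idea behind the reductions. Section 3 shows how to encode systems of equations as instances of CSO. Sections 4 and 5 use this to prove the lower bounds for pathwidth and for trees. Section 6 gives the algorithm, and Section 7 lists open problems.

## 2 Background

### 2.1 Notation and definitions

We write $N_H(v)$ and $d_H(v)$ for the neighbourhood and degree of $v$ in $H$. A spanning subgraph is *valid* if it has no isolated vertex. A *layered digraph* of width $W$ and length $L$ has layers $V_0,\dots,V_L$, each of at most $W$ vertices, and no parallel arcs. Every arc goes from some $V_{t-1}$ to $V_t$, and these arcs form *step* $t$.

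ETH [13] asserts that, for some $\varepsilon_0>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\varepsilon_0\nu})$. For pathwidth and parameterised complexity, see [6].

### 2.2 The optimisation problem

Given vertex weights $f$, the *cost* of a vertex $v$ in a valid subgraph $H$ is

$$\frac1{d_H(v)}\Big(\sum_{u\in N_H(v)}\big(f(u)-f(v)\big)\Big)^2.$$

Let $C(H)$ be the total cost, and let $D(H)=\sum_v\ln d_H(v)$.

> **Correlation Subgraph Optimisation**
>
> *Input:* An $n$-vertex graph $G$ without isolated vertices, and $f:V(G)\to\mathbb Q$.
>
> *Question:* What is the maximum of $\operatorname{score}(H)=D(H)-n\ln C(H)$ over valid subgraphs $H$?

We take the score to be $+\infty$ when $C(H)=0$. Otherwise $e^{\operatorname{score}(H)}$ is a rational number of polynomial length. Solving CSO means computing its maximum, and the decision version, which is in NP, compares this maximum with a rational threshold.

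### 2.3 Why small separators do not help

Enright et al. noticed that even different components of $G$ interact through the term $\ln C(H)$. We exploit this as follows. Suppose that subgraphs carry two additive quantities $X$ and $Y$, and that for some tiny $\tau$,

$$D\approx D_0+\tau X,\qquad C\approx C_0\Big(1+\frac{\tau X}{n}+\frac{\tau^2Y}{2n^2}\Big).$$

The first-order terms of the score cancel, leaving a constant minus a multiple of $Y-X^2$. If $m$ separate gadgets produce pairs $(x_i,y_i)$, and $X=\sum x_i$ and $Y=m\sum y_i$, then

$$Y-X^2=m\sum_i(y_i-x_i^2)+\sum_{i<j}(x_i-x_j)^2. \tag{2}$$

Gadgets that guarantee $y_i\ge x_i^2$ are therefore rewarded for agreeing on $x_i$. This number will encode a whole truth assignment, and different gadgets will check different clauses.

## 3 From equations to graphs

A *system* is a list of linear equations with integer coefficients in $0/1$ variables. Each variable is listed in one equation, and is *private*, or in two, and is *shared*. Coefficients may be zero. The *skeleton* is the multigraph with a vertex for each equation and an edge for each shared variable. It is a *row* if the equations can be ordered so that only consecutive ones share variables.

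Each private variable $z$ has integer *labels* $X_z$ and $Y_z$, which are zero unless specified. For a solution, put $X=\sum X_zz$ and $Y=\sum Y_zz$. The system is *convex* if every solution has $Y\ge X^2$, and is *critical* if in addition some solution has $Y=X^2$.

If the two sides of each of several equations always differ by less than an integer $A$, they are equivalent to their sum with multipliers $1,A,A^2,\dots$. We call this *merging* them.

**Theorem 3.1.** *There are a constant $c_0$ and a computable function $g$ with the following property. Let $\Sigma$ be a convex system of at most $M$ equations, each with at most $s$ variables. Suppose that, in absolute value, its coefficients and constant terms are at most $M$ and its labels are at most $M^K$.*

*In time $g(K)(2^sM)^{c_0}$ we can construct an instance of the decision version of CSO, with $\Delta\le6s+g(K)$, which is a yes-instance if and only if $\Sigma$ is critical. We may also require either of the following.*

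1. *The pathwidth of $G$ exceeds that of the skeleton by at most three, and if the skeleton is a tree then so is $G$.*
2. *If the skeleton is a row, then $G$ is planar and has pathwidth at most two.*

### 3.1 Approximation by logarithms

We can adjust $C$ by choosing weights, but $D$ changes only by logarithms of degrees. The next lemma shows that these are sufficiently dense. Its proof combines classical Padé approximation of logarithms (compare Rhin and Toffin [17]) with a standard transference argument.

**Lemma 3.2.** *For every $k\ge3$ there are computable integers $q$ and $M_0$ with the following property. Put $\ell_i=\ln\frac{q+i}{q+i-1}$. For every integer $M\ge M_0$ and rational $\alpha\in[-1,1]$, there are integers $a_1,\dots,a_{k-1}$ with*

$$\sum_i|a_i|\le M^6,\qquad\Big|\sum_ia_i(\ell_i-\ell_k)-\alpha\Big|\le M^{3-k}.$$

*They can be found in time polynomial in $\log M$ and the length of $\alpha$, times a computable function of $k$.*

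*Proof.* We first find $q$ and $\gamma>0$ such that every non-zero $b\in\mathbb Z^k$ with $\|b\|_\infty\le B$ satisfies

$$\Big|\sum_ib_i\ell_i\Big|\ge\gamma B^{-k-2}. \tag{3}$$

Choose $S(x)$ to be plus or minus a product of distinct factors $x-j$, with $1\le j<k$, so that $b_iS\ge0$ on $[i-1,i]$ for every $i$. For even $m\ge2$, put

$$U=S\prod_{j=0}^k(x-j)^m,\qquad P=U^{(m)}/m!.$$

The polynomial $P$ has integer coefficients and degree at most $km+k$. Integrating by parts $m$ times gives

$$J:=\sum_ib_i\int_{i-1}^i\frac{U(x)\,dx}{(q+x)^{m+1}}=\sum_ib_i\int_{i-1}^i\frac{P(x)\,dx}{q+x}=P(-q)\sum_ib_i\ell_i+r.$$

Here $Er\in\mathbb Z$ for $E=\operatorname{lcm}(1,\dots,km+k)$, because $(P(x)-P(-q))/(x+q)$ is an integer polynomial.

There is a computable integer $c=c(k)\ge k$ such that, for all $q\ge k$ and even $m\ge 2$,

$$E\le c^m,\qquad|P(-q)|\le c^mq^{km+k},\qquad c^{-m}q^{-m-1}\le J\le Bc^mq^{-m}.$$

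The first bound is Chebyshev's. For the lower bound on $J$, note that all terms in its definition are non-negative, and integrate over the middle half of an interval with $b_i\ne0$.

Fix $q=c^{2k+6}$, and take the least even $m\ge2$ with $(q/c^2)^m\ge2B$. Then $0<J\le1/(2E)$, so $|J-r|\ge J$. Hence

$$\Big|\sum_ib_i\ell_i\Big|\ge q^{-k-1}(c^2q^{k+1})^{-m}=q^{-k-1}(q/c^2)^{-(k+2)m}.$$

Since $(q/c^2)^m\le2B(q/c^2)^2$, this proves (3).

Now let $\xi_i=\ell_i-\ell_k$. By (3), for a suitable $\gamma'=\gamma'(k)>0$, the symmetric convex body

$$\mathcal B=\{a\in\mathbb R^{k-1}:\|a\|_\infty\le M,\ |\xi\cdot a|\le\gamma'M^{-k-2}\}$$

contains no non-zero integer point. Its volume is $\Omega_k(M^{-4})$. By Minkowski's second theorem [4], the product of its successive minima is at most $2^{k-1}/\operatorname{vol}\mathcal B$. Each minimum is at least one, so the largest is $O_k(M^4)$.

Rounding coordinates with respect to independent integer vectors attaining these minima, we see that every real point differs from an integer point by an element of $O_k(M^4)\mathcal B$. Applied to $(\alpha/\xi_1,0,\dots,0)$, this gives an integer vector $a$ with $\|a\|_\infty=O_k(M^5)$ and $|\xi\cdot a-\alpha|=O_k(M^{2-k})$.

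For large $M$ these bounds leave room to replace each $\xi_i$ by a rational approximation with error $M^{-k-4}$. A suitable vector is then found by Lenstra's fixed-parameter algorithm for integer programming in $k-1$ variables [15]. ∎

### 3.2 The construction

Increase $M$ if necessary, so that $M\ge2^{10s}$ and $M$ is sufficiently large in terms of $K$. Set

$$Z=M^{K+2},\quad\tau=Z^{-3},\quad n=M^{30},\quad C_0=M^{18},\quad\eta=\frac{\tau^2}{2n},\quad k=6K+48.$$

There are at most $M^2$ private variables, so $\sum|X_z|$ and $\sum|Y_z|$ are at most $Z$. Define

$$\pi_z=C_0\Big(\frac{\tau X_z}{n}+\frac{\tau^2Y_z}{2n^2}\Big),\qquad\text{so that}\quad\sum_z|\pi_z|\le M^{-12}.$$

**Chains.** Let $z$ be private. Lemma 3.2 expresses $\tau X_z$, up to error $M^{-6K-45}$, as a sum of exactly $h=M^6$ terms of the form $\ell_i-\ell_j$, where we allow $i=j$. The total error over all $z$ is at most $2\eta/M$. Put $z_0=z$ and add the equations

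$$z_{t-1}+z_t=2z'_t\qquad(1\le t\le h),$$

which force the new variables to equal $z$. Give $z'_t$ the $t$th term as its *slope*, and *price* zero. Give $z_h$ slope zero and price $\pi_z$.

For requirement 2, we place the chains within the row. After each original equation insert $h$ new ones. The $t$th is obtained by merging, with $A=4$, the $t$th chain equations of its private variables and an equation $z_{t-1}=z_t$ for each variable $z=z_0$ that it shares with the next original equation. In that next equation, replace $z$ by $z_h$. The skeleton is still a row.

In both cases there are now at most $2sM^7$ equations, each with at most $3s$ variables and coefficients at most $M$ in absolute value. Greedily give each variable a colour $\chi(z)\in\{0,\dots,6s-1\}$, so that variables in the same equation have different colours. Put $\omega_z=M^22^{\chi(z)}\le M^3$.

**Hubs and wires.** Each equation $\sum a_zz=b$ becomes a *hub* vertex of weight zero. For each of its variables $z$, the hub has two neighbours $u_z^0$ and $u_z^1$ with $f(u_z^1)-f(u_z^0)=a_z$, chosen as follows.

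- If $z$ is private, both are new *terminal* vertices, and $f(u_z^0)=\omega_z$.
- If $z$ is shared, create one *wire* vertex of weight $\omega_z$. It serves as $u_z^1$ for one of the two hubs and as $u_z^0$ for the other. The remaining neighbour of each hub is a new terminal.

The hub also has a leaf of weight $-b-\sum_zf(u_z^0)$.

**Terminals.** If $z$ is private with slope $\ell_i-\ell_j$, attach $q+i-1$ leaves to $u_z^1$ and $q+j-1$ leaves to $u_z^0$. Attach one leaf to every other terminal. A terminal is *on* if its edge to the hub is kept.

For a terminal of weight $w$ with $r$ leaves, give one leaf weight $w+\sigma$ and the others weight $w$. Turning the terminal on increases its cost by

$$\frac{(w-\sigma)^2}{r+1}-\frac{\sigma^2}{r}.$$

As $\sigma$ ranges over $[0,w]$, this takes every value in $[-1,1]$. Choose $\sigma$ so that it equals the price of $z$ when the terminal is $u_z^1$ for a private $z$, and zero otherwise. We allow real weights for now.

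**Padding.** So far there are at most $M^8$ vertices, and all weights have absolute value at most $M^4$. Define the *base cost* as the sum of the costs of all leaves, the costs of all terminals when off, and $\omega_z^2$ for each wire. It is at most $M^{16}$.

Attach a path of vertices of weight zero to one hub, and give its last vertex two leaves of weights $\pm\beta$. Choose its length so that there are $n$ vertices, and choose $\beta$ so that the base cost, including the new $2\beta^2$, is $C_0$.

Adding an edge between equal weights increases $D$ and does not increase $C$. We may therefore consider only valid subgraphs that contain the padding path. Call such a subgraph *consistent* if every wire has degree one and every hub has cost zero.

**Lemma 3.3.** *Consistent subgraphs are in bijection with the solutions of $\Sigma$. Every other subgraph under consideration has $C\ge C_0+1/(2M)$.*

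*Proof.* Let $\epsilon_z^i$ indicate whether a given hub keeps its edge to $u_z^i$. The sum of the weights of its neighbours is

$$\sum_z\big(\epsilon_z^1f(u_z^1)+(\epsilon_z^0-1)f(u_z^0)\big)-b.$$

This integer differs from $\sum_z(\epsilon_z^0+\epsilon_z^1-1)\omega_z$ by at most $(3s+1)M<M^2$. A non-empty signed sum of distinct powers of two is non-zero. Hence the hub has cost zero exactly when $\epsilon_z^0+\epsilon_z^1=1$ for all $z$ and the values $z=\epsilon_z^1$ satisfy its equation. A wire then has degree one exactly when its two hubs agree on the value of its variable. This gives the bijection.

A hub of non-zero cost has cost at least $1/M$, and a wire of degree two costs $\omega_z^2$ more than its base cost. The prices contribute at least $-M^{-12}$. ∎

*Proof of Theorem 3.1.* In consistent subgraphs the degrees of hubs and wires are constant, and exactly one of the two terminals of each variable is on. Thus $D$ equals a constant $D_0$ plus the slopes of the private variables set to one, where $e^{D_0}$ is an explicit integer. For the subgraph corresponding to a solution,

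$$D=D_0+\tau X+O(\eta/M),\qquad C=C_0\Big(1+\frac{\tau X}{n}+\frac{\tau^2Y}{2n^2}\Big).$$

Put $S_0=D_0-n\ln C_0$. Expanding the logarithm to second order leaves an error $O(n(\tau Z/n)^3)=O(\eta/n)$, so

$$\operatorname{score}=S_0-\eta\big(Y-X^2+O(1/M)\big). \tag{4}$$

By Lemma 3.3, an inconsistent subgraph has score at most

$$S_0+M^8\ln M-n\ln\Big(1+\frac1{2MC_0}\Big)<S_0-1.$$

Round each $\sigma$, and $\beta$, to $O(K\log M)$ binary places, enough to change every score by at most $\eta/M$. Since $Y-X^2$ is a non-negative integer, the rational threshold $e^{S_0}(1-\eta/2)$ is reached exactly when $\Sigma$ is critical. The maximum degree is at most $\max\{6s+2,q+k\}$, and the time bound is clear from the construction.

For requirement 1, the graph arises from the skeleton by subdividing every edge once and attaching trees, each by one edge to an original hub. Each attached tree is a path with pendant stars, so it has pathwidth at most two. We can insert its bags beside a bag containing its hub, and handle wires similarly.

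For requirement 2, the hubs lie in a row, and consecutive hubs are joined by parallel paths of length two. Everything else is a caterpillar attached to one hub. This graph is planar. Bags consisting of two consecutive hubs and a wire, or of a hub and two caterpillar vertices, give a path decomposition of width two. ∎

## 4 Hardness on graphs of small pathwidth

**Theorem 4.1.** *Assume ETH.*

*(a) CSO cannot be solved in time $2^{2^{o(\Delta)}}|I|^{O(1)}$ on planar graphs of pathwidth at most two.*

*(b) For every $c$ there is a constant $\Delta_c$ such that CSO cannot be solved in time $2^{2^{o(\mathrm{pw})}}|I|^c$ on graphs of maximum degree at most $\Delta_c$.*

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and $m=O(\nu^3)$ clauses. Split the variables into $L=\lceil\nu/d\rceil$ groups of size at most $d=\lceil\log_2\nu\rceil$. An assignment is described by *digits* $e_1,\dots,e_L\in\{0,\dots,2^d-1\}$. Set

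$$R=2^dL,\qquad\kappa=3R^2,\qquad\Gamma=30\kappa.$$

We define layered digraphs $\Pi_0,\dots,\Pi_L$, in which every layer is a copy of $\{0,\dots,R\}$. The digraph $\Pi_0$ is a single layer. The digraph $\Pi_j$ consists of three successive copies of $\Pi_{j-1}$. The first is joined to the second by all arcs $a\to a+e$, and the second to the third by all arcs $a'+e'\to a'$, where $e$ and $e'$ are digits. These new arcs have *level* $j$ and *sizes* $e$ and $e'$.

A path from the first to the last layer has four values $x,y,p,p'$, which are zero in $\Pi_0$. In $\Pi_j$, using subscripts for the three subpaths, define

$$\begin{aligned}
x&=\Gamma(x_1+x_2+x_3)+e+e',\\
y&=3\Gamma^2(y_1+y_2+y_3)+6\Gamma(p_2-p'_1+p'_2-p_3)+2e^2+2e'^2,\\
p&=3\Gamma p_1+2ae,\qquad p'=3\Gamma p'_3+2a'e'.
\end{aligned}$$

These rules are linear in the values of the subpaths, so each value is a sum of integer labels on the arcs. The labels have absolute value at most $(4\Gamma^2)^L=2^{O(\nu)}$.

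A path is *uniform* if, for each $i$, all of its level-$i$ arcs have the same size $e_i$. A uniform path ends at the number where it started, and has $x=2\sum_i(3\Gamma)^{j-i}e_i$, which determines its digits. Every sequence of digits gives a uniform path from $0$ to $0$, as the path never rises above $\sum e_i\le R$.

**Lemma 4.2.** *Consider a path through $\Pi_j$ from $\rho$ to $\rho'$, and put $\delta=y-x^2$. Then*

$$|p-\rho x|\le\kappa\delta\qquad\text{and}\qquad|p'-\rho'x|\le\kappa\delta.$$

*In particular $\delta\ge0$. Moreover, $\delta=0$ if and only if the path is uniform.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let the $i$th subpath run from $\rho_i$ to $\rho_i'$, and put

$$S=\sum_ix_i,\qquad V=\sum_{i<i'}(x_i-x_{i'})^2,\qquad E=V+\sum_i\delta_i.$$

We have $3\sum x_i^2=S^2+V$ and, as the $x_i$ are integers, $|3x_i-S|\le V$. Therefore

$$|3p_i-\rho_iS|\le3\kappa\delta_i+RV\le3\kappa E, \tag{5}$$

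and likewise $|3p'_i-\rho'_iS|\le3\kappa E$. Since $\rho_2-\rho'_1=e$ and $\rho'_2-\rho_3=e'$, expanding $y-x^2$ gives

$$\delta=\Gamma^2\Big(V+3\sum_i\delta_i\Big)+(e-e')^2+\theta,\qquad|\theta|\le24\kappa\Gamma E.$$

Hence $\delta\ge6\kappa\Gamma E+(e-e')^2$, and $\delta=0$ exactly when $E=0$ and $e=e'$. By induction, this happens exactly when the path is uniform. In that case $a=a'=\rho=\rho'$, and so $p=p'=\rho x$.

Otherwise $\delta\ge1$, and (5) gives

$$|p-\rho x|\le\Gamma|3p_1-\rho S|+|2ae-\rho(e+e')|\le\delta/2+2R^2\le\kappa\delta.$$

The argument for $p'$ is the same. ∎

**Lemma 4.3.** *In time $2^{O(\nu/\log\nu)}$ we can construct a convex system that is critical if and only if $\Phi$ is satisfiable. Its labels have absolute value $2^{O(\nu)}$, and its coefficients and constant terms have absolute value $\nu^{O(1)}$. We may require either that the skeleton is a row and $s=O(\log\nu)$, or that the skeleton has pathwidth $O(\log\nu)$ and $s\le6$.*

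*Proof.* For each clause take a copy of $\Pi_L$, and double every layer to store a flag. An arc of level $i$ and size $e$ sets the flag to one if $e$, read as an assignment to group $i$, satisfies a literal of the clause. Otherwise it preserves the flag. Require paths to start at $0$ with flag zero, and to end at $0$ with flag one.

Join these $m$ digraphs in series, and label each arc with its $x$-label and $m$ times its $y$-label. By (2) and Lemma 4.2, every path from source to sink has $Y\ge X^2$. Equality holds exactly when all $m$ parts are uniform with the same digits, which is possible exactly when $\Phi$ is satisfiable. The length is less than $m3^L=2^{O(\nu/\log\nu)}$, and the width is at most some power of two $W=O(\nu^2)$.

Number the vertices of each layer from $0$ to $W-1$. Let $\iota_t$, written in binary variables, be the vertex visited in layer $t$, with constants for the first and last layers. For the arcs $i_b\to j_b$ of step $t$, where $1\le b\le B$, introduce private variables $z_b$ carrying their labels. The equation

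$$\sum_bz_b(W^2+Wj_b+i_b)=W^2+W\iota_t+\iota_{t-1}$$

holds exactly when one arc is chosen and it joins $\iota_{t-1}$ to $\iota_t$. Replace it by

$$\sigma_0=W-1-\iota_{t-1},\qquad\sigma_b=\sigma_{b-1}+z_b(W^2+Wj_b+i_b),\qquad\sigma_B=W^2+W\iota_t+W-1,$$

where each $\sigma_b$ is written in $2\log_2W+1$ binary variables. Every number occurs in two consecutive equations, so the skeleton is a row and $s=O(\log W)$.

For the second form, split each equation by bit position. The first and last equations of a step just copy, complement or fix bits. For an addition, bit position $i$ receives the merger of

$$\alpha_i+c_iz^{(i)}+\gamma_i=\alpha'_i+2\gamma_{i+1}\qquad\text{and}\qquad z^{(i)}=z^{(i+1)}.$$

Here $\alpha_i$, $\alpha'_i$ and $c_i$ are the bits of $\sigma_{b-1}$, $\sigma_b$ and the coefficient of $z_b$. The $\gamma_i$ are carries, of which the first and last are zero, and $z^{(0)}=z_b$. Each variable still occurs at most twice. Each old equation becomes a group of $O(\log W)$ equations, and variables are shared only within a group or between consecutive groups. This bounds the pathwidth. ∎

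*Proof of Theorem 4.1.* Fix an exponent $c\ge1$, and put $\varepsilon=\varepsilon_0/(2cc_0)$. For large $\nu$, both systems of Lemma 4.3 satisfy the hypotheses of Theorem 3.1 with $M=\lceil2^{\varepsilon\nu}\rceil$ and a constant $K=O(1/\varepsilon)$. The resulting instances have size and construction time at most $2^{c_0\varepsilon\nu+o(\nu)}$.

The first system gives a planar graph of pathwidth at most two with $\Delta=O(\log\nu)$. The second gives a graph of pathwidth $O(\log\nu)$ and maximum degree at most $\Delta_c=36+g(K)$. In either case, the supposed algorithm with exponent $c$ decides $\Phi$ in time

$$2^{\nu^{o(1)}}\cdot2^{\varepsilon_0\nu/2+o(\nu)},$$

contradicting ETH. ∎

## 5 Hardness on trees

The width in Section 4 grows because the digits of the enclosing levels accumulate in one number. In a tree, different digits can be sent down different branches, and each edge needs to carry only one bit.

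**Theorem 5.1.** *The decision version of CSO is W[1]-hard on trees when parameterised by maximum degree.*

Fix $d\ge1$ and put $\Gamma=2^{d+2}$. Consider the complete $(d+1)$-ary tree with $L$ levels, with the leaves at level one. Each node receives an *input bit* $\rho$ and chooses a digit $e=\sum_{b<d}2^b\rho_b$. Its children are numbered $0,\dots,d$. Child $b<d$ receives the bit $\rho_b$, and child $d$ receives $\rho_d=\rho$.

Define the values of a node from those of its children, taking these to be zero at a leaf, by

$$\begin{aligned}
x&=\Gamma\sum_{i=0}^dx_i+e,\qquad p=(d+1)\Gamma p_d+\rho e,\\
y&=(d+1)\Gamma^2\sum_{i=0}^dy_i+2(d+1)\Gamma\sum_{b<d}2^bp_b+e^2.
\end{aligned}$$

Each value of the root is a sum over all nodes of an integer depending only on the node and its pair $(\rho,e)$. These integers have absolute value $2^{O(dL)}$. A subtree is *uniform* if its nodes on each level $i$ all choose the same digit $e_i$. If it has $j$ levels then $x=\sum_i((d+1)\Gamma)^{j-i}e_i$, which determines the digits.

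**Lemma 5.2.** *At every node, $\delta=y-x^2$ satisfies $|p-\rho x|\le\delta$. Moreover, $\delta=0$ if and only if the subtree at that node is uniform.*

*Proof.* We use induction on the level. Put

$$S=\sum_ix_i,\qquad E=\sum_{i<i'}(x_i-x_{i'})^2+(d+1)\sum_i\delta_i.$$

As in (5), we have $|(d+1)p_i-\rho_iS|\le E$. Expanding gives

$$\delta=\Gamma^2E+2\Gamma\sum_{b<d}2^b\big((d+1)p_b-\rho_bS\big),$$

so $|\delta-\Gamma^2E|\le\Gamma^2E/2$. Thus $\delta=0$ exactly when $E=0$, that is, when the subtrees of the children are uniform with the same digits. Finally,

$$|p-\rho x|=\Gamma|(d+1)p_d-\rho S|\le\Gamma E\le\delta. \qquad ∎$$

*Proof of Theorem 5.1.* We reduce from $k$-Clique, which is W[1]-hard [6]. By adding isolated vertices, assume that the graph has $N=2^\mu\ge2$ vertices. Use $k\mu$ Boolean variables to name $k$ vertices. For each two positions and each pair of equal or non-adjacent vertices, a clause of $2\mu$ literals forbids that choice. This gives a formula with at most $k^2N^2$ clauses.

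Choose $d$ with $(d+1)^k\le2^d$, and split the variables into $L=\lceil k\mu/d\rceil$ groups of size at most $d$. The tree above then has at most $(d+1)^L\le(d+1)N$ nodes.

Take one copy of the tree for each occurrence of a literal. The input bit of the root is passed down the branch that always follows child $d$. At the node of this branch whose level is the group of the literal's variable, forbid the pairs $(1,e)$ for which $e$ makes the literal false. For each clause, require exactly one of its roots to have input one.

We write this as a system. Each node has a private variable for each permitted pair $(\rho,e)$, and each input bit is a shared variable. At each node, merge the equations saying that exactly one pair is chosen and that it agrees with all incident bits. For a clause whose roots have inputs $r_1,\dots,r_{2\mu}$, use equations $\sigma_i=\sigma_{i-1}+r_i$ in bits $\sigma_i$, with $\sigma_0=0$ and $\sigma_{2\mu}=1$. The skeleton is a forest. Join its components in sequence by shared variables with coefficient zero, making it a tree.

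If there are $m$ copies, label each private variable with its contribution to $x$ and $m$ times its contribution to $y$. By (2) and Lemma 5.2, the system is convex, and $Y=X^2$ exactly when all copies are uniform with the same digits. Such a solution exists exactly when the formula is satisfiable.

The coefficients and $s$ are bounded by a computable function of $k$, and the labels by such a function times $N^{O(k)}$. Theorem 3.1 therefore applies with $K=O(k)$ and $M=g'(k)N^4$ for a computable $g'$. It produces, in fixed-parameter time, an equivalent instance on a tree whose maximum degree is bounded by a computable function of $k$. ∎

## 6 A matching algorithm

**Theorem 6.1.** *All optimal valid subgraphs can be enumerated with precalculation time $2^{2^{O(\Delta\cdot\mathrm{pw})}}|I|^{O(1)}$, and polynomial delay and postcalculation time. On graphs of pathwidth one, the precalculation time is polynomial for arbitrary $\Delta$.*

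We replace the table of values of $D$ used in [8] by the solutions of a parametric shortest path problem, and so need to count these.

### 6.1 Counting parametric shortest paths

**Lemma 6.2.** *Suppose that the arc weights of a layered digraph of width $W$ and length $L\ge1$ are affine functions of $\lambda$. The distance from a given vertex of the first layer to a given vertex of the last has at most $2^{O(W^4)}L^4$ linear pieces.*

A closing remark in [3] suggests that, for time-dependent shortest paths, the exponent grows with the width even in layered graphs. The lemma concerns additive weights only.

Choose one value of $\lambda$ inside each piece, and call these values *times*. Perturb the constant terms so that, at each time, distinct sets of arcs have distinct weights. A small enough perturbation creates no new shortest path, so different times still have different shortest paths.

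An *$r$-bundle* $F$ on an interval $J$ of layers is a set of $r$ vertex-disjoint paths crossing all of $J$. Write $F(t)$ for its vertex set in layer $t$. It is *tight* at a time $\lambda$ if there is a potential $\phi$ such that $\phi(v)-\phi(u)$ is at most the weight of $uv$ for every arc in $J$, with equality on $F$. Its *life* is the set of times at which it is tight, and it is *live* if this set is non-empty. We use four elementary facts.

- A shortest path is tight, as is every restriction of a tight bundle to a subinterval.
- Lives consist of consecutive times, since we can take convex combinations of potentials.
- A tight bundle is the unique lightest bundle with its end sets, and each of its paths is the unique shortest path between its ends. So at most $\beta=4^W$ bundles on $J$ are tight at once.
- **Gluing.** Suppose that $j$ families have sizes $n_1,\dots,n_j$, that their members have intervals as lives, and that at most $h$ members of each family are alive at once. Then at most $h^{j-1}\sum n_i$ tuples, with one member from each family, have a common time. Indeed, the first common time begins the life of some member.

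Fix $r$. A *split pair* on $J$ is an ordered pair $(F,F')$ of $r$-bundles whose lives intersect, with $F(t)\ne F'(t)$ for every $t\in J$. Its life is that intersection. Its *defect* is the least number of steps whose deletion cuts $J$ into intervals on each of which $F\cup F'$ is a live bundle. These bundles have more than $r$ paths.

**Lemma 6.3.** *Every split pair has defect at most $4W^2$.*

*Proof.* Take potentials $\phi$ and $\phi'$ for $F$ and $F'$ at a common time, and put $\psi=\phi-\phi'$. Then $\psi$ is non-decreasing along the paths of $F$ and non-increasing along those of $F'$.

For $P\in F$ and $P'\in F'$, the sign of $\psi(P(t))-\psi(P'(t))$ therefore changes at most twice. By uniqueness of shortest paths, the truth of $P(t)=P'(t)$ also changes at most twice. Delete all steps where such a change occurs, for all $P$ and $P'$.

On a remaining interval, any two paths are equal or disjoint, so $F\cup F'$ is a bundle. Let $I_P$ be the real interval spanned by the values of $\psi$ on $P$. For $P\in F$ and $P'\in F'$, the constant sign implies that $I_P$ and $I_{P'}$ are either disjoint or both single points. Put $A=\bigcup_{P\in F}I_P$, and define

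$$\phi''(v)=\phi'(v)+\int_0^{\psi(v)}\mathbf 1_A(x)\,dx.$$

Along any arc, the increase in $\phi''$ lies between the increases in $\phi$ and $\phi'$. It equals the former on $F$ and the latter on $F'$. Thus $\phi''$ shows that $F\cup F'$ is tight. ∎

*Proof of Lemma 6.2.* Put $Q=16\beta^7$, and let $\ell$ range over the powers of $Q$, including $1$. Let $T_r(\ell)$ be the largest number of live bundles with at least $r$ paths on an interval of at most $\ell$ steps. For fixed $r$, define $U_k(\ell)$ similarly for split pairs of defect at most $k$. Set

$$t_r=\sup_\ell T_r(\ell)/\ell^4,\qquad u_k=\sup_\ell U_k(\ell)/\ell^4.$$

These are finite, and $T_r(1),U_k(1)\le4^{W^2}$. We will prove that

$$t_r\le2^{O(W^3)}(1+t_{r+1}). \tag{6}$$

As $t_{W+1}=0$, this gives $t_1\le2^{O(W^4)}$, and the lemma follows. Below, $J$ has at most $Q\ell$ steps and is cut into at most $Q$ *blocks* of at most $\ell$ steps each.

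*Counting split pairs.* A pair of defect zero consists of two subsets of a live bundle with more than $r$ paths, so $u_0\le\beta t_{r+1}$.

Now take a pair of defect at most $k$, where $k\ge1$. If its deleted steps lie in one block, cut $J$ before and after that block. Otherwise, cut at a block boundary with deleted steps on both sides. Gluing gives

$$U_k(Q\ell)\le Q\beta^4\big(U_k(\ell)+4U_{k-1}(Q\ell)\big).$$

Since $\beta^4Q^{-3}\le1/2$, we obtain $u_k\le\max\{4^{W^2},8Q\beta^4u_{k-1}\}$. Write $U=U_{4W^2}$ and $u=u_{4W^2}$. By Lemma 6.3, $U$ counts all split pairs, and

$$u\le2^{O(W^3)}(1+t_{r+1}). \tag{7}$$

*Counting bundles.* Call a live $r$-bundle on a union of consecutive blocks *paired* if its restriction to each block belongs to a split pair. By repeated halving and gluing, each such union has at most $(2\beta)^{\log_2Q}U(\ell)$ paired bundles. Let $\mathcal S$ consist of all paired bundles and all live $r$-bundles on single blocks. Then

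$$|\mathcal S|\le QT_r(\ell)+2^{O(W^2)}U(\ell).$$

The lives of its members cut the times into at most $2|\mathcal S|+1$ *epochs*. In each epoch, every member is tight always or never.

Fix an epoch and two end sets. Let $F_1,\dots,F_m$ be the $r$-bundles on $J$ with these end sets that are tight during the epoch, at times $\lambda_1<\dots<\lambda_m$ respectively. For each $i<m$, choose a step on which $F_i$ and $F_{i+1}$ differ. Extend it in both directions to the nearest layers $a$ and $b$ in which their vertex sets agree. Call the pair of restrictions to $[a,b]$ the $i$th *lens*.

The first member of this lens is strictly lighter at $\lambda_i$, and the second at $\lambda_{i+1}$. Their affine difference has its only zero in $(\lambda_i,\lambda_{i+1})$, so the lenses are distinct.

A lens cannot lie within one block, because both restrictions to that block are tight throughout the epoch. It therefore starts in one block and ends in a later one. On every intervening block the restrictions form a split pair, so on the union of the intervening blocks both bundles are paired.

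Consider the restrictions of $F_i$ and $F_{i+1}$ to the starting block, to this union (if there is one), and to the ending block. These at most six bundles belong to $\mathcal S$, so they are all tight at the first time of the epoch. They determine $a$, $b$ and the lens. Hence $m\le1+Q^2\beta^6$.

If $\mathcal S$ is empty, there is no live $r$-bundle on $J$. Otherwise, summing over epochs and end sets gives at most $6\beta^7Q^2|\mathcal S|$ of them. It follows that

$$t_r\le\max\big\{4^{W^2},\ \tfrac38t_r+t_{r+1}+2^{O(W^2)}u\big\}.$$

Together with (7), this proves (6). ∎

### 6.2 Finding all optimal subgraphs

*Proof of Theorem 6.1.* Find an optimal path decomposition in time $2^{\mathrm{pw}^{O(1)}}n$ [2], and order the vertices $v_1,\dots,v_n$ by first appearance. The set $E_t$ of edges leaving $\{v_1,\dots,v_t\}$ has size at most $\Delta(\mathrm{pw}+1)$.

Let layer $t$ consist of the subsets of $E_t$. Join $S\subseteq E_{t-1}$ to $S'\subseteq E_t$ if they agree on $E_{t-1}\cap E_t$ and their union contains an edge at $v_t$. This arc determines the degree and cost of $v_t$, and paths through the digraph correspond bijectively to valid subgraphs. If some path has $C=0$, the optimal subgraphs are the shortest paths for $C$. Assume from now on that none does.

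Approximate $\ln p$ by a rational for each prime $p\le n$, and extend additively to all degrees. Use enough bits that the resulting $\widetilde D$ is always within $n^{-2n-2}/8$ of $D$. Polynomially many bits suffice, and equal values of $D$ give equal values of $\widetilde D$. Weight the arcs so that a path has weight $C-\lambda\widetilde D$.

Let an optimal subgraph have values $(D^*,C^*)$, and put $\lambda^*=C^*/n$. For any valid subgraph, write $x=(D-D^*)/n$. Optimality gives $C\ge C^*e^x$, and so

$$(C-\lambda^*D)-(C^*-\lambda^*D^*)\ge C^*(e^x-1-x).$$

If $x\ne0$ then $|x|\ge n^{-n-1}$, because $e^D$ and $e^{D^*}$ are integers at most $n^n$. The right-hand side is then at least $C^*n^{-2n-2}/3$, which exceeds the effect of replacing $D$ by $\widetilde D$. Thus the shortest paths at $\lambda^*$ are exactly those with values $(D^*,C^*)$, and their common weight is a linear piece of the distance function.

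The method of Eisner and Severance [7] finds a path for every piece, using a number of shortest path computations linear in the number of pieces. By Lemma 6.2 with $W=2^{\Delta(\mathrm{pw}+1)}$, this takes the stated time. Compare the rational numbers $e^{\operatorname{score}}$ for these paths, and keep the best. For each path kept, retain the arcs that lie on shortest paths at $\lambda=C/n$. Depth-first search in these digraphs lists each optimal subgraph once, with polynomial delay and postcalculation time.

Finally, a graph of pathwidth one is a forest of caterpillars. Order each spine, following every spine vertex by its leaves. Each $E_t$ then has at most one edge not incident with a leaf. All other edges are forced, so we may take $W=2$. ∎

## 7 Discussion and Conclusions

For exact solution of CSO, an exponent of $n$ that is independent of $\Delta$ is available on graphs of bounded pathwidth. Assuming ETH, its price is doubly exponential, already at pathwidth two. On trees it is not available at all unless FPT = W[1]. The parameter pathwidth plus maximum degree is thus tractable, while treewidth plus maximum degree is W[1]-hard.

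Our lower bounds rely on small differences in score, of order $n^{-O(K)}$, and do not rule out efficient approximation. The degrees in Theorems 4.1(b) and 5.1 are also very large, since they come from Lemma 3.2. In particular, we have not addressed the question in [8] of NP-hardness at bounded degree and unrestricted width. It would be interesting to determine the best exponent of $n$ on trees as a function of $\Delta$, and the constant in the top exponent of Theorem 6.1.
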